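# Metric Regularity of Sobolev Mappings on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a sufficient condition for a continuous $W^{1,m}$ mapping from an $n$-dimensional complete Riemannian manifold into an $m$-dimensional one to be metrically regular on an arbitrary closed set. The condition involves only the limiting normal cone and the minors of the almost everywhere differential. It is weaker than Clarke's condition, and for $2\le m\le n$ the Sobolev exponent cannot be lowered. Then, for $2\le m\le n$, we consider nonconstant mappings of connected domains whose distortion is bounded with respect to a continuous field of $m$-vectors. These mappings are shown to be open, with a logarithmic estimate. When they are Lipschitz, we obtain a necessary and sufficient condition for weak metric regularity.

**Keywords** Metric regularity · Sobolev mappings · Coderivative · Bounded distortion · Riemannian manifolds

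## 1 Introduction

Metric regularity bounds the distance to the solutions of an equation by its residual, and it underlies many multiplier rules; see the monographs [1, 2]. In [3, Theorem 2.2], Hosseini and Pouryayevali considered a real valued function $h$ and a closed subset $S$ of a complete finite dimensional Riemannian manifold. They proved that $h$ is weakly metrically regular on $S$ at $x$ if it is strictly differentiable at $x$ and $dh(x)$ maps the Clarke tangent cone $T_S(x)$ onto $\mathbb R$. In [4], metric regularity on manifolds was applied to Newton methods.

Much more is known in linear spaces, and the local results pass to manifolds through charts. In [5], metric regularity was characterized by the limiting coderivative. In [6, 7], refinements of the coderivative gave sufficient conditions for the weak property, also called metric subregularity. These criteria need the normals to the graph also at points of nondifferentiability. If the differential is only controlled almost everywhere, the standard substitute is the convex hull of the limiting differentials, as in the theorems of Clarke [8] and Pourciau [9]. In equal dimensions this convexification can be avoided. A Lipschitz mapping whose Jacobian determinant has a positive lower bound is metrically regular by [10], and a nonconstant mapping of bounded distortion is open by Reshetnyak's theorem [11]. These two results use topological degree and do not cover underdetermined systems.

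We improve [3, Theorem 2.2] in two steps. First, we convexify the oriented tangent planes of the graph instead of the differentials. This leads to Theorem 2.1, a criterion for continuous $W^{1,m}$ mappings into a manifold of any dimension $m$, on any closed set. It contains the theorem of [3] and the regularity statements drawn from [8–10]. It also applies to mappings which are not Lipschitz, and to underdetermined Lipschitz systems whose generalized Jacobian contains the zero matrix. The exponent $m$ is sharp when $2\le m\le n$.

Second, for $2\le m\le n$, we let the differential degenerate, assuming only bounded distortion with respect to a continuous field of $m$-vectors. Theorem 3.2 extends Reshetnyak's openness theorem to this class. For its Lipschitz members, Theorem 3.3 characterizes weak metric regularity by the mean values of $\|dh\|$ over balls centered on the level set. This includes cases in which the conditions of [6, 7] fail.

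Several tools come from other fields. Graphs of Sobolev mappings are treated as cycles in [12], and convex sets of oriented planes are central in [13, 14]. Integrating a Jacobian over a sublevel set is the classical proof of weak monotonicity; see [15]. The use of $\log|h-y|$ goes back to [11], and our way of deriving energy estimates from Stokes' theorem follows [16]. The smooth, horizontally conformal mappings with calibrated fibers studied in [17] belong to the class of Sect. 3. Dimension increasing analogues were introduced in [18].

Section 2 contains the regularity criterion, a global error bound, two examples and a multiplier rule. Degenerate differentials are the subject of Sect. 3.

## 2 Metric Regularity

Throughout, $M$ and $Y$ are connected complete Riemannian manifolds of finite dimensions $n$ and $m$. The set $U\subset M$ is open, and $S\subset U$ is closed in $M$. We write $B(x,r)$ for an open ball and $(f)_B$ for the mean value of $f$ over $B$. The limiting normal cone $N^L_S(x)\subset T_x^*M$ consists, in any chart, of the limits of proximal normals at points of $S$ tending to $x$. It has closed graph and lies in the polar of $T_S(x)$; see [2, Chap. 6].

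A mapping $h:U\to Y$ is *metrically regular on $S$ at $x\in S$ with rate $\kappa>0$* iff

$$\kappa\, d\bigl(z,S\cap h^{-1}(y)\bigr)\le d\bigl(h(z),y\bigr) \tag{1}$$

for all $z\in S$ near $x$ and all $y$ near $h(x)$. Following [3], we say *weakly* metrically regular when (1) is required only for $y=h(x)$. The words "on $S$" are omitted if $x$ is interior to $S$.

We call $h$ *admissible* iff it is continuous and belongs, in charts, to $W^{1,q}_{\rm loc}$ with $q=\min\{m,n\}$. Locally Lipschitz mappings are admissible. For local statements admissibility near $x$ suffices, since $S$ can be intersected with a small closed ball.

Orient a neighborhood of $x$. For a linear map $A:T_zM\to T_yY$ and a positive orthonormal basis $v_1,\dots,v_n$ of $T_zM$, put

$$\mathcal G(A):=(v_1,Av_1)\wedge\dots\wedge(v_n,Av_n).$$

The components of this $n$-vector are, up to sign, $1$ and the minors of $A$. Its norm is $\prod_i(1+\sigma_i^2)^{1/2}$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$. Covectors on $M$ or $Y$ are regarded as covectors on $M\times Y$. For a $k$-covector $\beta$ on $Y$ and an $(n-k)$-covector $\gamma$ on $M$,

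$$\langle\beta\wedge\gamma,\mathcal G(A)\rangle\,{\rm vol}_M=A^*\beta\wedge\gamma. \tag{2}$$

A covector $\theta$ *annihilates* an $n$-vector $\xi$ iff $\langle\theta\wedge\alpha,\xi\rangle=0$ for all $(n-1)$-covectors $\alpha$.

**Definition 2.1** Let $h$ be continuous and of class $W^{1,1}_{\rm loc}$, and put $\tau(z):=\mathcal G(dh(z))/\|\mathcal G(dh(z))\|$. Let $\Gamma$ be the smallest closed subset of $\Lambda_nT(M\times Y)$ containing $\tau(z)$ for almost every $z$ in the oriented neighborhood. Let $C(x)$ be the convex hull of the fiber of $\Gamma$ over $(x,h(x))$. The *exterior coderivative* of $h$ at $x$ is given, for $e\in T^*_{h(x)}Y$, by

$$D^\wedge h(x)(e):=\{\eta\in T_x^*M:\ \eta-e\text{ annihilates some }\xi\in C(x)\}.$$

This set does not depend on the orientation, and the relation $\eta\in D^\wedge h(x)(e)$ is preserved when $(\eta,e)$ is multiplied by a real number. By Carathéodory's theorem, $C$ has compact values and closed graph. Hence the relation is closed in $(x,e,\eta)$.

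**Remark 2.1** Let $h$ be Lipschitz near $x$. By (2), $\eta\in D^\wedge h(x)(e)$ iff there are finitely many essential cluster values $A_i$ of $dh$ at $x$, and weights $t_i\ge0$ with sum $1$, such that

$$\sum_i t_i\,(\eta-A_i^*e)\wedge A_i^*\beta=0\quad\text{for all }\beta\in\Lambda^kT^*_{h(x)}Y,\ 0\le k\le m. \tag{3}$$

The case $k=0$ gives $D^\wedge h(x)(e)\subset\{A^*e:A\in\partial h(x)\}$, where $\partial h(x)$ is Clarke's generalized Jacobian. The equations with $k\ge1$ are additional restrictions.

**Lemma 2.1** *Let $\Omega\subset\mathbb R^n$ be open, let $h:\Omega\to\mathbb R^m$ be admissible, and put $H(u)=(u,h(u))$. Let $\beta$ be a $C^1$ form of degree $n-1$ defined near the graph of $h$. If $\beta(H(u))$ and $d\beta(H(u))$ vanish outside a compact subset of $\Omega$, then*

$$\int_\Omega\langle d\beta(H(u)),\mathcal G(Dh(u))\rangle\,du=0.$$

*Proof* Multiply $\beta$ by a cutoff function of $u$ which equals $1$ near that compact set. The integrand is unchanged. For the mollifications of $h$ the identity is Stokes' theorem. On the support of the cutoff they converge uniformly and in $W^{1,q}$. Their minors have order at most $q$ and therefore converge in $L^1$, so we can pass to the limit. □

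The next lemma is a Fermat rule for the exterior coderivative.

**Lemma 2.2** *Let $h$ be admissible, and let $a$ and $b$ be $C^1$ functions near $z\in S$ and $h(z)$, respectively. If $z$ is a local minimizer of $a+b\circ h$ on $S$, then there are $\lambda\ge0$ and $\zeta\in N^L_S(z)$, not both zero, such that*

$$-\lambda\,da(z)-\zeta\in D^\wedge h(z)\bigl(\lambda\,db(h(z))\bigr).$$

*Proof* We use charts with $z=0$. Adding $|u|^2$ and a constant to $a$, we may assume that $f:=a+b\circ h$ satisfies $f(0)=0$ and $f(u)\ge|u|^2$ on $S\cap\overline B$, for a ball $B$ centered at $0$.

Suppose first that $B\subset S$. Put $\varphi(u,v)=a(u)+b(v)$. For small $t>0$ and a constant $(n-1)$-form $\alpha$, Lemma 2.1 with $\beta=-\frac12(t-\varphi)_+^2\alpha$ gives

$$\int_B(t-f)_+\,\langle d\varphi(H)\wedge\alpha,\mathcal G(Dh)\rangle\,du=0.$$

Write $\mathcal G(Dh)=w\tau$, where $w$ is positive and integrable. The probability measure $\mu_t$ proportional to $(t-f)_+w\,du$ is concentrated on $B(0,\sqrt t)$, and

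$$\int\langle d\varphi(H)\wedge\alpha,\tau\rangle\,d\mu_t=0.$$

Since $\Gamma$ is closed and consists of unit vectors, every convex neighborhood of $C(0)$ contains $\tau(u)$ for almost all $u$ near $0$. Thus $\int\tau\,d\mu_t$ has a cluster point $\xi\in C(0)$ as $t\downarrow0$. By continuity, $d\varphi(H(0))$ annihilates $\xi$. This is the assertion with $\lambda=1$ and $\zeta=0$.

In general, let $(u_j,w_j)$ minimize $f(u)+j|u-w|^2$ on $\overline B\times(S\cap\overline B)$. The minimum is at most $0$. Hence $u_j-w_j\to0$, and every cluster point of $(u_j)$ is a point of $S\cap\overline B$ where $f\le0$. So $u_j,w_j\to0$. For large $j$, the vector $\zeta_j=2j(u_j-w_j)$ is a proximal normal to $S$ at $w_j$, and the first case gives

$$-da(u_j)-\zeta_j\in D^\wedge h(u_j)\bigl(db(h(u_j))\bigr).$$

Divide by $1+|\zeta_j|$ and pass to a convergent subsequence. □

Applied to squared distances in charts, the first case shows that $D^\wedge h(x)(e)$ contains the limiting coderivative of [5]. For Lipschitz mappings it therefore lies between that coderivative and Clarke's estimate of it.

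Our regularity condition at $x\in S$ is

$$\zeta\in N^L_S(x),\quad-\zeta\in D^\wedge h(x)(e)\qquad\Longrightarrow\qquad e=0,\quad\zeta=0. \tag{4}$$

Call $z\in S$ *qualified* iff no nonzero $\zeta\in N_S^L(z)$ satisfies $-\zeta\in D^\wedge h(z)(0)$. At qualified points set

$$\varrho(z):=\inf\bigl\{\|\eta+\zeta\|:\ \|e\|=1,\ \eta\in D^\wedge h(z)(e),\ \zeta\in N^L_S(z)\bigr\},$$

and at the other points of $S$ set $\varrho(z):=0$.

**Lemma 2.3** *The function $\varrho$ is lower semicontinuous on $S$, and* (4) *implies $\varrho(x)>0$.*

*Proof* We may assume that $x$ is qualified. Let $z_j\to x$ in $S$ and $\varrho(z_j)\to c<\infty$. Normalizing and passing to the limit, we see that $z_j$ is qualified for large $j$. Choose $e_j,\eta_j,\zeta_j$ as in the definition of $\varrho(z_j)$, with $\|\eta_j+\zeta_j\|\to c$.

If $(\zeta_j)$ were unbounded, division by $\|\zeta_j\|$ would show that $x$ is not qualified. So a subsequence converges to a triple allowed in the definition of $\varrho(x)$, and $\varrho(x)\le c$. Taking $z_j=x$, we see that a finite infimum is attained. Under (4) it cannot be zero. □

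**Lemma 2.4** *Let $h$ be admissible, $z_0\in S$, $y\in Y$ and $\kappa,\varepsilon>0$. There is $z\in S$ such that*

$$d(z,z_0)\le \kappa^{-1}d(h(z_0),y)+\varepsilon,\qquad d(h(z),y)\le d(h(z_0),y),$$

*and either $h(z)=y$ or $\varrho(z)\le\kappa$.*

*Proof* By the Hopf–Rinow theorem, the function

$$u\mapsto d(h(u),y)+\kappa\sqrt{d(u,z_0)^2+\varepsilon^2}$$

has a minimizer $z$ on $S$. Comparison with $z_0$ gives both inequalities.

Suppose that $h(z)\ne y$. We use Calabi's support functions. If $p\ne p'$, choose $p''\ne p$ close to $p$ on a minimizing geodesic from $p$ to $p'$. Then $d(\cdot,p'')+d(p'',p')$ is smooth near $p$, has unit gradient, and majorizes $d(\cdot,p')$ with equality at $p$. Also, $d(\cdot,z_0)^2$ is smooth near $z_0$. Hence $z$ is a local minimizer on $S$ of $a+b\circ h$, for smooth functions $a,b$ with $\|da(z)\|\le\kappa$ and $\|db(h(z))\|=1$.

Apply Lemma 2.2. If $\lambda=0$, then $z$ is not qualified and $\varrho(z)=0$. Otherwise, division by $\lambda$ gives $\varrho(z)\le\kappa$. □

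We can now prove our first main result.

**Theorem 2.1** *Let $h:U\to Y$ be admissible and $x\in S$.*

(i) *If* (4) *holds, then $\varrho(x)>0$ and $h$ is metrically regular on $S$ at $x$ with every rate $\kappa<\varrho(x)$.*

(ii) *Suppose that there are $\kappa,\delta>0$ such that $\varrho(z)>\kappa$ whenever $z\in S\cap B(x,\delta)$ and $0<d(h(z),h(x))<\delta\,d(z,x)$. Then $h$ is weakly metrically regular on $S$ at $x$.*

(iii) *If $\varrho\ge\kappa>0$ on $S$, then* (1) *holds for all $z\in S$ and $y\in Y$.*

*Proof* (i) By Lemma 2.3, $\varrho(x)>0$ and $\varrho>\kappa$ on some $S\cap B(x,2\delta)$. Let $z_0\in S\cap B(x,\delta)$ and $d(h(z_0),y)<\kappa\delta$. For small $\varepsilon$, the point $z$ of Lemma 2.4 lies in $B(x,2\delta)$, so $h(z)=y$. Let $\varepsilon\downarrow0$.

(ii) Put $y=h(x)$ and $c=\min\{\kappa,\delta\}/3$. Let $z_0\in S$ with $0<s:=d(z_0,x)<\delta/2$. If $d(h(z_0),y)\ge cs$, then (1) holds at $z_0$ with rate $c$. Otherwise, for $\varepsilon<s/6$, the point $z$ of Lemma 2.4 satisfies

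$$s/2<d(z,x)<\delta,\qquad d(h(z),y)<\delta\,d(z,x).$$

Therefore $h(z)=y$, and we let $\varepsilon\downarrow0$.

(iii) Apply Lemma 2.4 with $\kappa'<\kappa$, and let $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. □

**Remark 2.2** For Lipschitz $h$, Remark 2.1 shows that (4) follows from the Clarke type condition

$$-A^*e\notin N^L_S(x)\quad\text{for all }A\in\partial h(x),\ e\ne0.$$

If $h$ is strictly differentiable at $x$, then it is Lipschitz near $x$ and $\partial h(x)=\{dh(x)\}$. The condition then holds whenever $dh(x)(T_S(x))=T_{h(x)}Y$, because $-dh(x)^*e\in N_S^L(x)$ makes $e$ nonnegative on $dh(x)(T_S(x))$. Taking $Y=\mathbb R$ and $y=h(x)$, we recover [3, Theorem 2.2].

Here is a case in which (4) can be read off from differential inequalities. Let $m\le n$, let $Y$ be oriented, and let $\Xi$ be a continuous field of $m$-vectors on the domain of $h$, not necessarily simple. We normalize it so that $|\langle\gamma,\Xi\rangle|\le\|\gamma\|$ for all simple $m$-covectors $\gamma$, and define

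$$J_\Xi:=\langle h^*{\rm vol}_Y,\Xi\rangle.$$

This is a linear combination of the $m\times m$ minors of $dh$.

**Theorem 2.2** *Let $h:M\to Y$ be admissible, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $dh$. Suppose that, for some $\kappa,\delta>0$, almost everywhere*

$$J_\Xi>0,\qquad J_\Xi\ge\kappa\,\sigma_1\cdots\sigma_{m-1},\qquad J_\Xi\ge\delta\,\sigma_1\cdots\sigma_m. \tag{5}$$

*Then $\kappa\,d(z,h^{-1}(y))\le d(h(z),y)$ for all $z\in M$ and $y\in Y$. If the assumptions hold only near $x$, then $h$ is metrically regular at $x$.*

*Proof* By Theorem 2.1, it suffices to prove $\|\eta\|\ge\kappa$ for $\eta\in D^\wedge h(x)(e)$ and $\|e\|=1$. Near $x$, define an $(n-m)$-form $\omega$ by requiring $\gamma\wedge\omega=\langle\gamma,\Xi\rangle{\rm vol}_M$ for all $m$-covectors $\gamma$. Put $j(\xi)=\langle{\rm vol}_Y\wedge\omega,\xi\rangle$.

Since $J_\Xi\le\sigma_1\cdots\sigma_m$, (5) gives $\sigma_m\ge\kappa$. Hence $\|\mathcal G(dh)\|\le(1+\kappa^{-2})^{m/2}\sigma_1\cdots\sigma_m$. For an $(m-1)$-covector $\beta$ on $Y$, the pullback $dh^*\beta$ is simple and has norm at most $\sigma_1\cdots\sigma_{m-1}\|\beta\|$. By (2) and (5), for almost every $z$ the $n$-vector $\xi=\tau(z)$ satisfies

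$$j(\xi)\ge\delta(1+\kappa^{-2})^{-m/2},\qquad \kappa\,|\langle\eta'\wedge\beta\wedge\omega,\xi\rangle|\le\|\eta'\|\,\|\beta\|\,j(\xi)$$

for all such $\beta$ and all covectors $\eta'$ on $M$. These inequalities define a closed set with convex fibers, so they hold on $C(x)$.

Let $\eta-e$ annihilate $\xi\in C(x)$, and choose a unit $\beta$ with $e\wedge\beta={\rm vol}_Y$. Then

$$0<j(\xi)=\langle\eta\wedge\beta\wedge\omega,\xi\rangle\le\kappa^{-1}\|\eta\|\,j(\xi). \qquad\square$$

**Example 2.1** On $\mathbb C^k$ take $\Xi=\sum_j\partial_{x_j}\wedge\partial_{y_j}$. For $h=h_1+ih_2$, the function $J_\Xi$ is the Poisson bracket $\{h_1,h_2\}$. So every $\Lambda$-Lipschitz mapping with $\{h_1,h_2\}\ge c>0$ almost everywhere satisfies (1) globally with rate $c/\Lambda$. In particular, the real valued function $h_1$ is metrically regular on each level set of $h_2$.

For a concrete family let $k\ge2$, $1\le a<2$, $P(z)=\sum_jz_j^2$, and $h(z)=P(z)/|z|^a$ with $h(0)=0$. Then $\|dh(z)\|\le C|z|^{1-a}$ and

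$$J_\Xi=\sum_j\bigl(|h_{z_j}|^2-|h_{\bar z_j}|^2\bigr)=|z|^{2-2a}\Bigl(4-2a\frac{|P|^2}{|z|^4}\Bigr)\ge(4-2a)|z|^{2-2a}.$$

Thus (5) holds in the unit ball, and (4) holds at $0$. For $a>1$ the mapping is not Lipschitz. For $a=1$ it is Lipschitz and even, so $\partial h(0)$ contains the zero matrix.

Nor can one obtain a nonsingular square system by freezing linear coordinates. Given $v\ne0$, the three real equations $\sum z_jv_j=0$ and ${\rm Re}\sum z_j\bar v_j=0$ have arbitrarily small solutions $z\neq0$, and at these points $dh(z)v=0$.

The next example shows that the exponent in Theorem 2.1 is sharp. It adapts the iterated cavitation construction for very weak quasiregular mappings; see [15, Chap. 6].

**Example 2.2** Let $2\le m\le n$ and $1\le p<m$. We construct a continuous $W^{1,p}$ mapping near $0\in\mathbb R^n$ which satisfies (5) with $\kappa=\delta=1$ and is not weakly metrically regular at $0$. It also satisfies (4), since the derivation of (4) from (5) did not use the exponent. After composing with a projection, it suffices to treat $n=m$.

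Put $t_k=4^{-k}$ for $k\ge1$, and

$$\phi(t)=\min\Bigl\{|t|,\ \inf_k\bigl(|t-t_k|+t_k^2\bigr)\Bigr\}.$$

Away from $0$ this function is positive and locally piecewise affine with slopes $\pm1$. On $(-1,1)^m$ let $h_0(u)=(\phi(u_1),u_2,\dots,u_m)$. Its derivative is $R={\rm diag}(-1,1,\dots,1)$ on an open set $O_0\subset\{u_1\ne0\}$, and is the identity almost everywhere else.

Choose $s\in(0,1)$ so small that $\lambda=(2-s)/s$ satisfies $\lambda^ps^m<1$. On the unit ball define

$$b(u)=\lambda u\quad(|u|\le s),\qquad b(u)=(2-|u|)\,u/|u|\quad(s\le|u|\le1).$$

This Lipschitz mapping is the identity on the unit sphere. On the annulus it has negative determinant and all its singular values are at least $1$.

Suppose that $h_j$ is Lipschitz and has derivative $\lambda^jR$ on an open set $O_j\subset O_0$. By Vitali's theorem, almost all of $O_j$ is covered by disjoint closed balls $\overline B(c,r)\subset O_j$ on which $3\lambda^jr\le2^{-j-2}\phi(u_1)$. On each of them set

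$$h_{j+1}(u)=h_j(c)+\lambda^jrR\,b\bigl((u-c)/r\bigr),$$

and elsewhere set $h_{j+1}=h_j$. Let $O_{j+1}$ be the union of the balls $B(c,sr)$. Then $h_{j+1}$ is Lipschitz, $|O_j|=s^{mj}|O_0|$, and

$$|h_{j+1}-h_j|\le2^{-j-2}\phi(u_1),\qquad\int|Dh_{j+1}-Dh_j|^p\le C(\lambda^ps^m)^j.$$

So $h_j$ converges uniformly and in $W^{1,p}$ to a mapping $h$ with $|h-h_0|\le\phi(u_1)/2$. Almost everywhere outside $O_j$ we have $Dh=Dh_j$, $\det Dh>0$ and $\sigma_m\ge1$. Since $|O_j|\to0$, (5) follows. However, $h^{-1}(0)=\{0\}$ and $|h(t_k,0,\dots,0)|\le\frac32t_k^2$.

We close this section with the problem

$$\min\{f(z):\ z\in S,\ g_i(z)\le0\ (1\le i\le k),\ h_j(z)=0\ (1\le j\le l)\}. \tag{6}$$

**Theorem 2.3** *Let $F=(f,g_1,\dots,g_k,h_1,\dots,h_l):U\to\mathbb R^{1+k+l}$ be admissible, and let $x$ be a local minimizer of* (6). *Then there are $e=(\lambda_0,\dots,\lambda_k,\mu_1,\dots,\mu_l)$ and $\zeta\in N_S^L(x)$, not both zero, such that $\lambda_0,\dots,\lambda_k\ge0$, $\lambda_ig_i(x)=0$ for $1\le i\le k$, and $-\zeta\in D^\wedge F(x)(e)$.*

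*Proof* In a chart with $x=0$, let $z_\nu$ minimize

$$f(u)+|u|^2+\nu\sum_i(g_i(u))_+^2+\nu\sum_jh_j(u)^2$$

on $S\cap\overline B$, where $B$ is a small ball about $0$. Every cluster point $u$ of $(z_\nu)$ is feasible and satisfies $f(u)+|u|^2\le f(0)$. So $z_\nu\to0$.

Put $e_\nu=(1,2\nu(g_i(z_\nu))_+,2\nu h_j(z_\nu))$. Lemma 2.2 gives $t_\nu\ge0$ and $\zeta_\nu\in N_S^L(z_\nu)$, not both zero, with

$$-2t_\nu z_\nu-\zeta_\nu\in D^\wedge F(z_\nu)(t_\nu e_\nu).$$

Normalize so that $|t_\nu e_\nu|+|\zeta_\nu|=1$. Then $t_\nu\le1$, and any cluster point of $(t_\nu e_\nu,\zeta_\nu)$ has the stated properties. □

For Lipschitz data with $k=0$ and $x$ interior to $S$, formula (3) turns this into a nonsmooth form of Lagrange's determinant condition: zero lies in the convex hull of the essential cluster values of $df\wedge dh_1\wedge\dots\wedge dh_l$ at $x$.

## 3 Degenerate Differentials

In this section $2\le m\le n$, the manifold $Y$ is oriented, and $U$ is connected.

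**Definition 3.1** An admissible mapping $h:U\to Y$ has *bounded distortion with respect to* a continuous field $\Xi$ of $m$-vectors iff, for some $K>0$, $\|dh\|^m\le KJ_\Xi$ almost everywhere.

No lower bound on $dh$ is imposed. For $m=n$ these are the mappings of [11]. Holomorphic functions of several variables and the mappings of Example 2.1 belong to the class. So does, near $x$, every mapping with a surjective strict differential at $x$.

In small charts around $x$ and $h(x)$, freezing $\Xi$ at $x$ changes $J_\Xi$ by an arbitrarily small multiple of $\|dh\|^m$. Hence, in such charts,

$$|Dh|^m\le\langle dh_1\wedge\dots\wedge dh_m,\Xi_0\rangle\quad\text{almost everywhere}, \tag{7}$$

where the constant $m$-vector $\Xi_0$ is a positive multiple of $\Xi(x)$.

A function $w\in W^{1,m}_{\rm loc}(\Omega)$, with $\Omega\subset\mathbb R^n$ open, belongs to the De Giorgi class $DG^\pm(\Omega,\gamma)$ iff

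$$\int_{B(z,s)}|\nabla(w-k)_\pm|^m\le\frac{\gamma}{(t-s)^m}\int_{B(z,t)}(w-k)_\pm^m$$

whenever $k\in\mathbb R$, $0<s<t$ and $\overline B(z,t)\subset\Omega$. We recall the following result of DiBenedetto and Trudinger [19].

**Theorem 3.1** *Let $w\ge0$ be continuous on $\Omega=B(z,2r)$, and put $B=B(z,r)$.*

(i) *If $w\in DG^+(\Omega,\gamma)$, then $w(z)\le C\,(w^p)_B^{1/p}$ for every $p>0$, with $C=C(n,m,\gamma,p)$.*

(ii) *There are $p,C>0$, depending only on $n,m,\gamma$, such that $w\in DG^-(\Omega,\gamma)$ implies $(w^p)_B^{1/p}\le C\inf_Bw$.*

**Lemma 3.1** *Let $h:\Omega\to\mathbb R^m$ be admissible and satisfy* (7), *and let $y\in\mathbb R^m$. There are $C,b>0$, depending only on $n,m,\Xi_0$, with the following properties.*

(i) *Let $L$ be a linear subspace with $\Xi_0\in\Lambda_mL$, and let $\nabla_L$ denote the gradient along $L$. For $0\le\phi\in C_c^\infty(\Omega)$,*

$$\int\phi^m|Dh|^m\le C\int|\nabla_L\phi|^m|h-y|^m.$$

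(ii) *Let $|h-y|\le E$ on $B(z,2r)\subset\Omega$, where $E>0$. Then either $h=y$ throughout $B(z,r)$, or $h\ne y$ almost everywhere in $B(z,r)$.*

(iii) *If, in addition, $0<\rho\le r$ and $y\notin h(B(z,\rho))$, then*

$$\log\frac{E}{|h(z)-y|}\le C\Bigl(\frac r\rho\Bigr)^b\log\frac{E}{\sup_{B(z,r)}|h-y|}. \tag{8}$$

*Proof* We take $y=0$. Let $\omega$ be the constant form with $\gamma\wedge\omega=\langle\gamma,\Xi_0\rangle\,du_1\wedge\dots\wedge du_n$ for all $m$-covectors $\gamma$. Let $\alpha$ be a $C^1$ form of degree $m-1$ near $h({\rm supp}\,\phi)$. Suppose that $d\alpha=a\,dv_1\wedge\dots\wedge dv_m$, where $a$ does not change sign. Lemma 2.1 applied to $\phi^m\alpha\wedge\omega$, together with (7), gives

$$\int\phi^m|a(h)|\,|Dh|^m\le C\int\phi^{m-1}|\nabla_L\phi|\,|\alpha(h)|\,|Dh|^{m-1}. \tag{9}$$

For

$$\alpha_0=\sum_i(-1)^{i-1}v_i\,dv_1\wedge\dots\wedge\widehat{dv_i}\wedge\dots\wedge dv_m$$

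we have $a=m$ and $|\alpha_0|=|v|$. Now (i) follows from (9) and Hölder's inequality.

On $B(z,2r)$ put $W=\log(E/|h|)\in[0,\infty]$. Where $h\ne0$, put $G=|Dh|/|h|$, so that $|\nabla W|\le G$. The form $|v|^{-m}\alpha_0$ is closed away from $0$. Thus, for a monotone $C^1$ function $\psi$, the form $\alpha=\psi(\log(E/|v|))\,|v|^{-m}\alpha_0$ has $a=-\psi'(\log(E/|v|))\,|v|^{-m}$. By (9),

$$\int\phi^m|\psi'(W)|\,G^m\le C\int\phi^{m-1}|\nabla\phi|\,|\psi(W)|\,G^{m-1}. \tag{10}$$

This is valid if $h\ne0$ on ${\rm supp}\,\phi$. It is also valid if $\psi$ vanishes near $+\infty$, with both integrands taken as zero where $h=0$.

Take $\psi(t)=\int_t^\infty\chi_j$, where the continuous functions $\chi_j\ge0$ increase to the indicator of $(-\infty,k)$. Monotone convergence and Hölder's inequality in (10) yield

$$\int_{\{W<k\}}\phi^mG^m\le C\int|\nabla\phi|^m(k-W)_+^m.$$

The absorption is legitimate because $|h|>Ee^{-k}$ on $\{W<k\}$, so the left side is finite. Applying this estimate at the level $\min\{k,N\}$, we see that $\min\{W,N\}\in DG^-(B(z,2r),\gamma)$ for every $N>0$, with $\gamma$ independent of $N$. Theorem 3.1(ii) and the limit $N\to\infty$ give

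$$(W^p)_{B(z,r)}^{1/p}\le C\inf_{B(z,r)}W. \tag{11}$$

If $h$ does not vanish identically on $B(z,r)$, the right side is finite. This proves (ii).

In case (iii), the same approximation of $\psi(t)=(t-k)_+$ shows that $W\in DG^+(B(z,\rho),\gamma)$. By Theorem 3.1(i),

$$W(z)\le C\,(W^p)^{1/p}_{B(z,\rho/2)}\le C(2r/\rho)^{n/p}\,(W^p)^{1/p}_{B(z,r)}.$$

Together with (11), this is (8) with $b=n/p$. □

**Theorem 3.2** *Let $h:U\to Y$ be nonconstant and of bounded distortion with respect to $\Xi$. Then $h$ is open and its level sets have measure zero. For every $x\in U$ there are $C,\nu>0$ such that*

$$d\bigl(z,h^{-1}(y)\bigr)\le C\,\bigl|\log d(h(z),y)\bigr|^{-\nu}$$

*for all $z$ near $x$ and all $y\ne h(z)$ near $h(x)$.*

*Proof* By Lemma 3.1(ii), the interior of a level set is closed in $U$. It is therefore empty, and the same lemma shows that the level set is null.

Work in charts where (7) holds near $\overline B(x,3r)$. The number $a=\frac12{\rm diam}\,h(B(x,r/2))$ is positive. Choose $E\ge1$ such that $|h-y|\le E$ on $B(x,3r)$ for all $y$ near $h(x)$. For $z\in B(x,r/2)$ we have $\sup_{B(z,r)}|h-y|\ge a$. With $\rho=\min\{r,d(z,h^{-1}(y))\}$, inequality (8) gives

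$$\rho^b\log\frac{E}{|h(z)-y|}\le Cr^b\log\frac Ea.$$

For $(z,y)$ close to $(x,h(x))$ this forces $\rho<r$. The estimate follows with $\nu=1/b$, since charts are locally bi-Lipschitz. Taking $z=x$ proves openness. □

The following theorem determines, for Lipschitz mappings, exactly when the estimate becomes linear at the level $h(x)$.

**Theorem 3.3** *Let $h:U\to Y$ be nonconstant, of bounded distortion with respect to $\Xi$, and Lipschitz near $x$. Put $Z=h^{-1}(h(x))$. The following are equivalent.*

(a) *$h$ is weakly metrically regular at $x$.*

(b) *There is $c>0$ such that $(\|dh\|)_{B(z,r)}\ge c$ for all $z\in Z$ near $x$ and all small $r>0$.*

(c) *$h$ is weakly metrically regular at $x$ on every closed set $S\ni x$ such that $T_S(x)$ contains a linear subspace $L$ with $\Xi(x)\in\Lambda_mL$.*

*Proof* The statements are unaffected by passing to normal coordinates. So let $x=0$ and $h(x)=0$, and suppose that $h$ is $\Lambda$-Lipschitz and satisfies (7). All points below are close to $0$ and all radii are small.

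(a)⇒(b). Suppose that $|h|\ge\kappa\,d(\cdot,Z)$, where $0<\kappa\le\Lambda$. For $u\notin Z$, let $\rho=d(u,Z)$ and let $u'\in Z$ be a nearest point. With $s=\kappa\rho/(3\Lambda)$, we have $|h|\ge2\kappa\rho/3$ on $B(u,s)$ and $|h|\le\kappa\rho/3$ on $B(u',s)$. Poincaré's inequality on $B_u:=B(u,2\rho)$ gives $(|Dh|)_{B_u}\ge c_0$, with $c_0=c_0(n,\kappa,\Lambda)>0$.

Let $z\in Z$. The balls $B_u$ with $u\in B(z,r/3)\setminus Z$ lie in $B(z,r)$. There is a disjoint subfamily whose fivefold dilates cover $B(z,r/3)\setminus Z$. Since $Z$ is null by Theorem 3.2, we obtain $(|Dh|)_{B(z,r)}\ge15^{-n}c_0$.

(b)⇒(a). Let $u\notin Z$, $\rho=d(u,Z)$, and let $z\in Z$ be a nearest point. Lemma 3.1(i) with $L=\mathbb R^n$ gives

$$c\le(|Dh|)_{B(z,\rho/2)}\le\frac C\rho\sup_{B(z,\rho)}|h|\le\frac C\rho\sup_{B(u,2\rho)}|h|.$$

Apply (8) at $u$ with $r=2\rho$ and $E=5\Lambda\rho$. Its right side is bounded independently of $u$. Hence $\rho\le k|h(u)|$ for a constant $k$.

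(c)⇒(a). Take for $S$ a closed ball centered at $x$.

It remains to derive (c) from (a) and (b). Let $L=\mathbb R^\ell\times\{0\}$ and $d(\cdot,Z)\le k|h|$. We proceed in three steps.

*Step 1.* We claim that there is $\varepsilon>0$ such that, for all $u$ near $0$ and all small $R>0$,

$$\sup\{|h(u+v)|:\ v\in L,\ |v|<R\}\ge\varepsilon R. \tag{12}$$

Suppose that (12) fails for some $u$ and $R$, with $\varepsilon\le1/(8k)$, and put $t=k\varepsilon R$. Every $p\in u+L$ with $|p-u|\le R/4$ is within distance $t$ of $Z$. So $B(p,2t)$ contains a ball of radius $t$ centered on $Z$. By (b) and Jensen's inequality, $\int_{B(p,2t)}|Dh|^m\ge c_1t^n$.

At least $(R/(16t))^\ell$ of these balls can be chosen disjoint, and all of them lie in $Q=u+B^\ell(0,R/2)\times B^{n-\ell}(0,2t)$. Therefore

$$\int_Q|Dh|^m\ge c_2R^\ell t^{n-\ell}.$$

Choose $\phi$ equal to $1$ on $Q$, supported in $u+B^\ell(0,R)\times B^{n-\ell}(0,4t)$, with $|\nabla_L\phi|\le4/R$. On its support $|h|\le(1+4k\Lambda)\varepsilon R$. Lemma 3.1(i) gives

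$$\int_Q|Dh|^m\le C\varepsilon^mR^\ell t^{n-\ell}.$$

The constants $c_2$ and $C$ do not depend on $u,R,\varepsilon$. For small $\varepsilon$ this is a contradiction, which proves (12).

*Step 2.* We show that, for a constant $k'$ and all $u$ near $0$,

$$d\bigl(u,Z\cap(u+L)\bigr)\le k'|h(u)|. \tag{13}$$

The right side of (7) depends only on $Dh|_L$. By Fubini's theorem, for almost every $u$ the restriction of $h$ to $u+L$ satisfies (7) in dimension $\ell$. Here $\ell\ge m$, since $\Xi_0\ne0$.

Fix a small $R_0>0$. For such a point $u\notin Z$, put $\rho=\min\{R_0,d(u,Z\cap(u+L))\}$. If $|h(u)|<\Lambda\rho$, apply (8) on $u+L$ with $r=\rho$ and $E=3\Lambda\rho$. By (12),

$$\log\frac{3\Lambda\rho}{|h(u)|}\le C\log\frac{3\Lambda}\varepsilon.$$

Thus $\rho\le k'|h(u)|$ whether or not $|h(u)|<\Lambda\rho$. Near $0$ the right side is less than $R_0$, so (13) holds for almost every $u$. It extends to all $u$ near $0$ because $h$ is continuous and $Z$ is closed.

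*Step 3.* Put $\theta=\min\{1,(2\Lambda k')^{-1}\}$. The inclusion $L\subset T_S(0)$ and the compactness of the unit sphere of $L$ give $d(z+v,S)\le\theta|v|$ for all small $z\in S$ and $v\in L$.

Start from $z_0\in S$ near $0$. Given $z_j\in S$, use (13) to choose $v_j\in L$ with $z_j+v_j\in Z$ and $|v_j|\le k'|h(z_j)|$. Let $z_{j+1}$ be a point of $S$ nearest to $z_j+v_j$. Then

$$|h(z_{j+1})|\le\tfrac12|h(z_j)|,\qquad|z_{j+1}-z_j|\le2k'|h(z_j)|.$$

All iterates stay within $4k'|h(z_0)|$ of $z_0$, so the construction can be continued indefinitely. The sequence converges to a point of $S\cap Z$, and $d(z_0,S\cap Z)\le4k'|h(z_0)|$. □

**Example 3.1** Let $u_k=4^{-k}$ and $r_k=u_k/2$. Define $g:\mathbb C\to\mathbb C$ by

$$g(u)=u_k+(u-u_k)\,|u-u_k|/r_k$$

on the disjoint discs $B(u_k,r_k)$, and by $g(u)=u$ elsewhere. The mapping $h(u,t)=g(u)$ on $\mathbb C\times\mathbb R$ is Lipschitz and has bounded distortion. It satisfies (b) at the origin, since $\|dh\|=1$ where ${\rm Re}\,u<0$. Hence (a) and (c) hold.

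On the other hand, $dh$ vanishes at the points $(u_k,\sqrt{u_k})$, which lie outside $Z$ and approach the origin tangentially to it. So $h$ is not metrically regular at the origin, and neither Theorem 2.1(ii) nor the first order conditions of [6, 7] apply.

**Remark 3.1** Theorem 3.3 fails for $m=1$. The increasing function equal to $t$ for $t\ge0$ and to $-t^2$ for $t<0$ satisfies (b) at $0$, but not (a).

## 4 Conclusions

Strict differentiability in the regularity theorem of [3] can be replaced by continuity, the integrability of $\|dh\|^m$, and condition (4) on the minors of $dh$. The conclusion is then full metric regularity on an arbitrary closed set, with an explicit rate. The integrability exponent is optimal for $2\le m\le n$. Condition (4) is sufficient, and we do not claim that it is necessary.

For nonconstant mappings of bounded distortion with $2\le m\le n$, a logarithmic estimate holds without any nondegeneracy assumption. In the Lipschitz case, weak metric regularity is characterized by mean values of $\|dh\|$. We do not know whether, for $m<n$, the logarithmic estimate can always be improved to a Hölder one.
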